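# Minimax Online Pricing for Demand Response with Convex Costs and Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utility posts one price per time slot to steer consumers with unknown costs toward a changing demand response target. Li, Wang and Zhang obtained $\log T$ regret for quadratic costs and well-spread targets. We allow arbitrary strongly convex costs and arbitrary bounded targets, and determine the minimax regret up to absolute constants. If the aggregate response has $k$ affine pieces, as it does for quadratic users with capacity limits, the regret grows as $k\log T$. Without this structure it grows as $T^{1/3}(\log\kappa)^{2/3}$, where $\kappa$ is a condition number. One formula covers both regimes and the transition between them. For general costs we also determine the minimax regret of every individual target sequence. The algorithms use one bit of feedback per slot and do not know $T$, $k$ or $\kappa$.

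## I. Introduction

A utility that calls for demand response must commit to a price before it sees how customers react. It does not know their costs, it measures their reaction with noise, and the reduction it needs changes from call to call. Its loss relative to a fully informed utility is its *regret*.

Li, Wang and Zhang [1] formulated this problem with quadratic user costs. Their main theorem states that iterated least squares has $\log T$ regret over $T$ slots. Quadratic costs make the aggregate response affine, so only two numbers must be learned. Their analysis also assumes that the targets are spread enough to identify these numbers.

Real users cannot reduce more than they consume, and many do not respond to low prices. Either feature makes the response nonlinear. We ask when logarithmic regret survives, and what replaces it otherwise.

### A. Literature Review

For a constant target, logarithmic cost goes back to Lai and Robbins [2]. Jia, Tong and Zhao [3] proved $\Theta(\log T)$ regret for affine demand and finitely many targets. For linear plants, Guo [4] proved exact almost sure logarithm laws, and Liu [5] recently obtained such a law for unknown gain and every bounded reference. We therefore claim no novelty for the order $\log T$ in the affine case.

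Jalota, Sun and Azizan [6] allow strongly convex costs and changing demand. They obtain $O(\sqrt T)$ regret with noiseless observations and different, first-order loss measures.

The exponent $1/3$ is familiar from online Lipschitz and isotonic regression [7], [8], and locally adaptive upper bounds appear in [9]. There the learner is given the point at which to predict. Here it must find that point, which adds a noisy binary search [10] for many moving targets. We know of no earlier matching bounds for this combined problem.

Several tools are borrowed. Our forecaster combines specialists [11] with a product update [12]. Pricing at a zero of the forecast is certainty equivalence, and is also the device of defensive forecasting [13]. Our randomization is a variant of inverse gap weighting [14]. The local radius below is an empirical version of the spread function of nonparametric regression; see [15] and the work of Gaïffas cited there. The greedy choice of centers and the sum of radii come from facility location [16], [17].

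### B. Contribution of this paper

- We extend the logarithmic regret of [1] to piecewise quadratic costs with capacity limits and adversarial targets. For responses with $k\ge3$ pieces, the bound is tight jointly in the horizon, the noise, the condition number and $k$.
- For general strongly convex costs, we give the minimax regret of every target sequence, with no logarithmic gap. This identifies exactly which sequences permit logarithmic regret.
- One bit per slot suffices for these rates. The lower bounds hold even if the utility observes every user and knows all targets in advance.

Section II gives the model and results, and Section III the offline solution. Section IV presents the algorithms, Section V gives examples, and Section VI concludes. Full proofs are in the Appendix.

## II. Model and Problem Formulation

### A. Utility Cost Model

At the start of slot $t=1,\dots,T$, the utility learns its target $Yd_t$ and posts a unit price $p_t$ (written $N\lambda_t$ in [1]). The capacity $Y$ is fixed beforehand, as in the regret of [1]. Users $i=1,\dots,N$ deliver $\hat x_i^t$, and the utility incurs the penalty $\frac12(\sum_i\hat x_i^t-Yd_t)^2$.

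### B. User Model

User $i$ has an unknown proper, closed, strongly convex cost $u_i:\mathbb R\to(-\infty,\infty]$. Infinite values express capacity limits. The intended and delivered responses are
$$x_i(p)=\arg\min_x\{u_i(x)-px\},\qquad \hat x_i^t=x_i(p_t)+\epsilon_i^t,$$
where the $\epsilon_i^t$ are independent $\mathcal N(0,\sigma^2)$ with known $\sigma>0$. The aggregate $g=\sum_ix_i$ is nondecreasing and Lipschitz.

### C. Problem Formulation

The expected cost in slot $t$ is
$$C_t(p)=\frac1N\sum_iu_i(x_i(p))+\frac1{2N}\,\mathbb E\Big(g(p)+\sum_i\epsilon_i^t-Yd_t\Big)^2.\tag{1}$$
In [1], $u_i$ is evaluated at the noisy response. For quadratic costs this adds a constant to (1), so the two regrets agree.

Section III shows that an optimal price $p_t^*$ solves $p+g(p)=Yd_t$. Prices are chosen from a known interval $[p_0,p_0+P]$ containing every $p_t^*$. On it, $p+g(p)$ lies in a known interval $[b_0,b_0+H]$. We enlarge the latter so that $H\ge\max\{16P,\sigma\sqrt N\}$ and the targets lie in its middle half. For $p=p_0+Pz$, put
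$$h(z)=\frac{p+g(p)-b_0}{H},\qquad D_t=\frac{Yd_t-b_0}{H},\qquad s=\frac{\sigma\sqrt N}{H}.\tag{2}$$
Thus $h:[0,1]\to[0,1]$ is increasing, $s\le1$, and $D_t\in[\frac14,\frac34]$. Every instance we consider satisfies $h(0)\le D_t\le h(1)$.

Fix $\kappa\ge8$ and write $L=\log\kappa$. We assume $T\ge L$.

**Definition 1.** $\mathcal H_\infty$ is the set of $h$ whose difference quotients lie in $[1/\kappa,\kappa]$. Its members with at most $k$ affine pieces form $\mathcal H_k$.

Every population belongs to $\mathcal H_\infty$ for some $\kappa$. If $u_i$ is $\beta_i$-strongly convex, one may take $\kappa=\max\{H/P,(1+\sum_i1/\beta_i)P/H\}$. The model of [1] has $k=1$.

### D. Online Algorithm and Regret

A policy chooses $p_t$, possibly at random, from the past observations and the targets seen so far. Its regret is
$$R=\mathbb E\sum_{t=1}^T\big(C_t(p_t)-C_t(p_t^*)\big).$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

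### E. Summary of main results

For $1\le k\le\infty$, define
$$k_*=\Big(\frac{T}{s^2L}\Big)^{1/3},\qquad \bar k=\min\{k,k_*\},\qquad \Phi_k=L+s^2\bar k\log\frac{\kappa k_*}{\bar k}.$$

**Theorem 1 (worst-case targets).** *There is a policy, not depending on $T$, $k$ or $\kappa$, with*
$$R\lesssim\frac{H^2}{N}\Phi_k=\frac{H^2}{N}\log\kappa+\sigma^2\bar k\log\frac{\kappa k_*}{\bar k}$$
*for all $h\in\mathcal H_k$ and all targets, even if they are chosen adaptively. Conversely, for $k\ge3$ there is a fixed target sequence on which every policy has $R\gtrsim H^2\Phi_k/N$ for some population with $h\in\mathcal H_k$.*

For $k=1,2$, Appendix E gives the lower bound $R\gtrsim\sigma^2\log(1+T/s^2)$ on every target sequence.

Now fix the targets, and let $T(A)=\#\{t:D_t\in A\}$. For $0<\tau\le T$ and $v\in[0,1]$, define the local radius
$$\rho_\tau(v)=\min\{a>0:\ a^2\,T([v-a,v+a])\ge\tau\}.\tag{3}$$
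Write $\rho=\rho_{s^2}$ and $\bar\rho=\rho_{s^2L}$, so that $\rho\le\bar\rho\le\sqrt L\,\rho$. Set
$$\Gamma=s^2\int_0^1\frac{dv}{\rho(v)},\qquad K=\sum_{t=1}^T\bar\rho(D_t)^2,\qquad \Psi=L+\Gamma+K.\tag{4}$$

**Theorem 2 (every target sequence).** *For every fixed sequence $D_1,\dots,D_T$,*
$$\inf_{\text{policies}}\ \sup_{\text{populations with }h\in\mathcal H_\infty}R\ \asymp\ \frac{H^2}{N}\,\Psi .$$
*A single policy attains the upper bound without knowing $T$, $\kappa$ or any future target.*

The term $L$ is the cost of binary search without noise. The term $\Gamma$ is the cost of estimating the response near the targets. The term $K$ is the cost of locating steep parts of the response through the noise.

## III. Offline Optimal Solution

Let $u_i^*$ be the convex conjugate of $u_i$. Then $u_i(x_i(p))=px_i(p)-u_i^*(p)$ and $(u_i^*)'=x_i$. Hence $C_t$ is locally Lipschitz and, almost everywhere,
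$$NC_t'(p)=\big(p+g(p)-Yd_t\big)g'(p).\tag{5}$$
The first factor is strictly increasing and $g'\ge0$. So the zero $p_t^*$ of the first factor minimizes $C_t$. The responses $x_i(p_t^*)$ also satisfy the optimality conditions of centralized dispatch. In normalized units the optimal price is $h^{-1}(D_t)$.

## IV. Online Strategy and Regret Analysis

### A. Regret formulation

Let $z_t$ be the normalized price posted in slot $t$, and let $r_t(z)=h(z)-D_t$. A function indexed by $t$ and written without an argument is evaluated at $z_t$. Put $S=\mathbb E\sum_tr_t^2$.

With $1+g'$ in place of $g'$, the right side of (5) integrates from $p_t^*$ to $p_t$ to exactly $H^2r_t^2/2$. If $h'\ge1/8$, then $g'\ge1$ and so $g'\ge(1+g')/2$. Therefore
$$R\le\frac{H^2}{2N}S\ \text{ always},\qquad R\ge\frac{H^2}{4N}S\ \text{ if }h'\ge\tfrac18.\tag{6}$$

### B. Online learning procedure

Our algorithms observe only the bit $y_t=\operatorname{sign}(p_t+\sum_i\hat x_i^t-Yd_t)$. At price $z$ its conditional mean is
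$$m_t(z)=\Lambda(r_t(z)),\qquad \Lambda(r)=\mathbb E\operatorname{sign}(r+s\xi),\quad \xi\sim\mathcal N(0,1).$$
Both algorithms use a continuous forecast $\hat m_t:[0,1]\to[-1,1]$ of $m_t$, defined in Section IV-C. Both post $0$ if $\hat m_t(0)\ge0$, and otherwise post $1$ if $\hat m_t(1)\le0$. We call these *boundary slots*. In the remaining *interior slots* they act as follows.

**Algorithm 1 (zero of the forecast).** Post the smallest $z$ with $\hat m_t(z)=0$.

**Algorithm 2 (slowly refined grid).** Maintain a partition of $[0,1]$ into cells, initially one cell. Each new cell has a counter equal to zero.

1. Take the leftmost cell $[a,b]$ with $\hat m_t(a)<0\le\hat m_t(b)$.
2. Post $a$ with probability $q_a=\hat m_t(b)^2/(\hat m_t(a)^2+\hat m_t(b)^2)$, and $b$ with probability $q_b=1-q_a$.
3. Add $\chi_t=q_a\hat m_t(a)^2=q_b\hat m_t(b)^2$ to the cell's counter. If the counter is now at least $400$, bisect the cell.

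**Theorem 3.**

*(a) Algorithm 1 has $S\lesssim\Phi_k$ for $h\in\mathcal H_k$ and adaptive targets.*

*(b) Algorithm 2 has $S\lesssim\Psi$ for $h\in\mathcal H_\infty$ and fixed targets.*

*(c) In the setting of (b), Algorithm 1 has $S\lesssim L(1+\Gamma)$.*

By (6), parts (a) and (b) give the upper bounds in Theorems 1 and 2. Part (c) shows that, for fixed $\kappa$, Algorithm 1 attains both rates at once.

*Sketch of proof.* The squared forecast error is controlled by the length of an approximate description of $h$. Under Algorithm 1 this error bounds the regret directly. However, locating each level of $h$ can cost order $L$ in description length, which causes the extra factor in (c). Under Algorithm 2, $h$ need only be described on the grid, at a constant cost per bisection. Unnecessary bisections can in turn be charged to forecast error. The threshold $400$ makes these two inequalities a contraction.

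### C. The forecaster

Arrange the dyadic rationals of $(0,1)$ in their bisection tree, rooted at $1/2$. Attach $0$ and $1$ to the root as leaves, and let $\operatorname{dist}$ be the tree distance.

A *polyline* $f$ is a list of dyadic points $(a_j,v_j)\in[0,1]^2$ with $0=a_1<\dots<a_n=1$ and $v_1\le\dots\le v_n$. We also write $f$ for its linear interpolant. With $a_0=v_0=1/2$, its description length is
$$\ell(f)=\sum_{j=1}^n\big(1+\operatorname{dist}(a_{j-1},a_j)+\operatorname{dist}(v_{j-1},v_j)\big).$$
Degrees are at most four, so $\sum_{v'}8^{-\operatorname{dist}(v,v')}\le2$. Hence $\sum_f8^{-\ell(f)}\le\sum_{n\ge1}2^{-n}=1$.

An *expert* is a pair $e=(f,\theta)$ with $\theta\in\{0,\frac12,\frac14,\dots\}$. It predicts $m_t^e(z)=\Lambda(f(z)-D_t)$. Its confidence and initial weight are
$$w_t^e(z)=1,\qquad W_1^e=\tfrac12\,8^{-\ell(f)}\qquad(\theta=0),$$
$$w_t^e(z)=\min\Big\{1,\Big(\frac{|f(z)-D_t|}{\theta}-1\Big)_+\Big\},\qquad W_1^e=\tfrac\theta2\,8^{-\ell(f)}\qquad(\theta>0).$$
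The initial weights sum to at most one. The forecast and update are
$$\hat m_t(z)=\frac{\sum_eW_t^ew_t^e(z)m_t^e(z)}{\sum_eW_t^ew_t^e(z)},\qquad W_{t+1}^e=W_t^e\Big(1+\tfrac18w_t^e(m_t^e-\hat m_t)(y_t-\hat m_t)\Big).\tag{7}$$
The update keeps the weights positive and preserves their sum. Both series converge uniformly and the denominator is positive, so $\hat m_t$ is continuous.

## V. Examples and Remarks

### A. Capacity limits

Give each quadratic user of [1] an unknown interval of feasible responses. Then $k\le2N+1$, and $k\le2n+1$ if there are only $n$ types of user. By Theorem 1 the regret is still logarithmic. The coefficient of $\log T$ is at most an absolute multiple of $k\sigma^2$.

### B. Three target patterns

The following cases come from evaluating (3) and (4).

- For a constant target $D$, we have $\rho(v)=\max\{|v-D|,s/\sqrt T\}$ and $K=s^2L$. Hence $\Psi\asymp L+s^2\log(1+T/s^2)$. The two logarithms add rather than multiply.
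- With at most $n$ distinct targets, $\Psi\lesssim L+ns^2\log(\kappa T/s^2)$.
- For targets evenly spaced over $[\frac14,\frac34]$, in any order, and large $T$, we have $\bar\rho(D_t)\asymp(s^2L/T)^{1/3}$. Then $\Psi\asymp L+T^{1/3}(s^2L)^{2/3}$, which is the worst case.

Lemma 4 below gives $K\lesssim L\Gamma$. So for fixed $s$ and $\kappa$, the minimax regret over general costs is logarithmic exactly when $\int_0^1dv/\rho(v)=O(\log T)$.

### C. The per-slot gap

The theorem of [1] also states a per-slot gap of order $1/t$ for spread targets. Our results are cumulative, because that statement cannot hold for arbitrary targets.

Indeed, suppose $\mathbb Er_t^2\le C/t$ for all affine $h$ and all targets. Take $D_t=\frac12$ for $t<T$ and $D_T=\frac34$. Consider the lines through $(\frac12,\frac12)$ with slopes $\frac34$ and $\frac34+\delta$. Their observation laws before slot $T$ have relative entropy $O(\delta^2\log T)$, while their last optimal prices differ by order $\delta$. Take $\delta$ to be a small multiple of $(\log T)^{-1/2}$. Le Cam's two-point bound then forces $\mathbb Er_T^2=\Omega(1/\log T)$ for one of the lines, a contradiction.

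## VI. Conclusion

Logarithmic regret persists for piecewise quadratic costs, whatever the targets. For general strongly convex costs, the minimax regret is determined, up to absolute constants, by the empirical distribution of the targets through (4). We have not optimized the constants. The forecaster is a countable mixture, and we make no claim about running time. It remains open whether one policy attains $\min\{\Phi_k,\Psi\}$ with a constant independent of $\kappa$.

## Appendix

### A. Preliminaries for proving Theorem 3

Throughout the Appendix, $O(\cdot)$ hides absolute constants. Put
$$\mathcal M=\mathbb E\sum_tm_t^2,\qquad \mathcal E=\mathbb E\sum_t(\hat m_t-m_t)^2,\qquad \mathcal F=\mathbb E\sum_tr_t^2(\hat m_t-m_t)^2.$$

The function $\Lambda$ is odd, increasing, $1/s$-Lipschitz and concave on $[0,\infty)$, with $\Lambda(s)>1/2$. These facts and Markov's inequality give
$$\min\{r^2,s^2\}\le4s^2\Lambda(r)^2,\qquad r^2\le4(s^2+r^2)\Lambda(r)^2,\qquad 1-|\Lambda(r)|\le s/|r|.\tag{8}$$
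For $0\le\eta\le1$ and $a\ge0$, we also have
$$|\delta|\le\eta(|r|+a)\ \Longrightarrow\ |\Lambda(r+\delta)-\Lambda(r)|\le\eta\big(|\Lambda(r)|+a/s\big).\tag{9}$$
To see this, split $\delta$ into parts of size at most $\eta|r|$ and $\eta a$. Use concavity for the first and the Lipschitz bound for the second.

The nodes below any edge of the dyadic tree form an interval. So a walk from the root through a monotone sequence crosses each edge at most twice. If a polyline has $n$ points, whose abscissae and ordinates lie in rooted subtrees with $n_1$ and $n_2$ edges, then
$$\ell(f)\le n+2n_1+2n_2.\tag{10}$$
In particular, if they are endpoints of dyadic partitions with $n_1$ and $n_2$ cells, then
$$\ell(f)\le3n_1+2n_2+5.\tag{11}$$

**Lemma 1.** *Let $e$ be an expert, possibly chosen after the run. Suppose its values $w_t^e$ and $m_t^e$ are determined before $y_t$ is drawn. Then, under any pricing rule,*
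$$\mathbb E\sum_tw_t^e\big[(\hat m_t-m_t)^2-(m_t^e-m_t)^2\big]\le16\,\mathbb E\log(1/W_1^e).$$

*Proof.* Write the update factor in (7) as $1+X_t$, where $|X_t|\le\frac12$. Since $W_{T+1}^e\le1$ and $\log(1+X_t)\ge X_t-X_t^2$, every run satisfies $\sum_t(X_t-X_t^2)\le\log(1/W_1^e)$. Also $X_t^2\le w_t^e(m_t^e-\hat m_t)^2/16$. So the conditional mean of $16(X_t-X_t^2)$ is at least
$$w_t^e\big[2(m_t^e-\hat m_t)(m_t-\hat m_t)-(m_t^e-\hat m_t)^2\big],$$
which equals the summand in the lemma. ∎

**Lemma 2.** *Let $h\in\mathcal H_k$, $0<\eta\le1$ and $k'=\min\{k,1/\eta\}$. Some polyline has $\|f-h\|_\infty\le\eta$ and $\ell(f)\lesssim k'\log(\kappa/(k'\eta))$.*

*Proof.* If $k>1/\eta$, replace $h$ by its interpolant at $0$, $1$ and the points where $h$ is a multiple of $\eta/3$. This changes it by at most $\eta/3$. In either case we now have an increasing $\kappa$-Lipschitz function with at most $4k'$ pieces.

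Let $\delta$ be the largest power of two not exceeding $\eta/(3\kappa)$. As abscissae take $0$, $1$ and the multiples of $\delta$ that bracket each breakpoint. As ordinates take the function values, rounded down to multiples of $\delta$. Between consecutive abscissae, the function is affine or varies by at most $\eta/3$. So the total error is at most $\eta$.

There are at most $8k'$ points. Each coordinate therefore spans a rooted subtree with at most
$$2+\sum_{j\ge0:\ 2^j<1/\delta}\min\{2^j,8k'\}\lesssim k'\log\frac{\kappa}{k'\eta}$$
edges. Apply (10). ∎

The next lemma controls residuals larger than the noise, for which the feedback bit saturates.

**Lemma 3.** *Under any pricing rule, $\mathcal F\lesssim L+s^2\mathcal M$.*

*Proof.* For each $\theta=2^{-j}>s/5$ with $j\ge1$, apply Lemma 2 with $k=\infty$ and $\eta=\theta/2$ to get $f_\theta$. The expert $(f_\theta,\theta)$, which we index by $\theta$, has $\log(1/W_1^\theta)\lesssim L/\theta$.

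Suppose $w_t^\theta>0$. Then $|r_t|>\theta/2$. Moreover $f_\theta(z_t)-D_t$ has the sign of $r_t$ and magnitude at least $2|r_t|/3$. By (8), $|m_t^\theta-m_t|\le\min\{1,3s/(2|r_t|)\}$, and hence
$$r_t^2(m_t^\theta-m_t)^2\le9s^2m_t^2.$$
Also $\sum_\theta\theta^2w_t^\theta\le6r_t^2$. Multiplying Lemma 1 by $\theta^2$ and summing over $\theta$ gives
$$\mathbb E\sum_t\Big(\sum_\theta\theta^2w_t^\theta\Big)(\hat m_t-m_t)^2\le54s^2\mathcal M+O(L).$$
If $|r_t|\ge s$, the scale $\theta\in(|r_t|/5,2|r_t|/5]$ has $w_t^\theta=1$, so the inner sum is at least $r_t^2/25$. If $|r_t|<s$, the slot contributes at most $4r_t^2\le16s^2m_t^2$ to $\mathcal F$. ∎

**Lemma 4.** *Fix the targets and $0<\tau\le T$.*

*(i) The function $\rho_\tau$ is $1$-Lipschitz, and $\sqrt{\tau/T}\le\rho_\tau\le1$.*

*(ii) There is a dyadic partition $\mathcal I_\tau$ of $[0,1]$ with $16|I|\le\rho_\tau\le34|I|$ on each cell $I$. It satisfies $T(I)|I|^2\le\tau$ and $|\mathcal I_\tau|\le34\int_0^1dv/\rho_\tau$. Consequently,*
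$$\sum_t\rho_\tau(D_t)^2\lesssim\sum_IT(I)|I|^2\lesssim\tau\int_0^1\frac{dv}{\rho_\tau(v)}.$$

*(iii) There is a finite set of centers $\mathcal C_\tau\subset[0,1]$ with $|c-c'|\ge2\rho_\tau(c)+2\rho_\tau(c')$ for distinct centers. Whenever $c$ is a center nearest to $v$,*
$$|v-c|\le4\rho_\tau(v),\qquad \rho_\tau(c)\le5\rho_\tau(v).$$
*Moreover, $\tau|\mathcal C_\tau|\le25\sum_t\rho_\tau(D_t)^2$.*

*Proof.* (i) The interval of radius $a+|v-v'|$ about $v'$ contains the interval of radius $a$ about $v$. This gives the Lipschitz property. The two bounds follow directly from (3).

(ii) Bisect until every cell has $16|I|\le\min_I\rho_\tau$. The interval $[0,1]$ is bisected, so every final cell has a parent. The parent contains a point where $\rho_\tau<32|I|$, and (i) gives $\rho_\tau\le34|I|$ on $I$. Since $|I|<\rho_\tau$ on $I$, definition (3) gives $T(I)|I|^2<\tau$. Finally, $1\le34\int_Idv/\rho_\tau$ for each cell.

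(iii) Start with $[0,1]$. Repeatedly select a minimizer $c$ of $\rho_\tau$ on the remaining compact set, and delete all $v$ with $|v-c|<2\rho_\tau(v)+2\rho_\tau(c)$. This terminates by (i). Each $v$ is deleted by a center whose radius is at most $\rho_\tau(v)$. This gives the first displayed bound, and (i) then gives the second.

At least $\tau/\rho_\tau(c)^2$ targets lie within $\rho_\tau(c)$ of a center $c$. Each has $c$ as its unique nearest center, so each has $\rho_\tau(D_t)\ge\rho_\tau(c)/5$. Summing over the centers proves the last claim. ∎

For fixed targets, let $\tilde h(z)$ be $h(z)$ rounded down to an endpoint of $\mathcal I_{s^2}$. This is a nonrandom, nondecreasing function, and
$$|\tilde h(z)-h(z)|\le\tfrac1{16}\rho(h(z))\le\tfrac1{16}\big(|r_t(z)|+\rho(D_t)\big).\tag{12}$$

### B. Proof of Theorem 3(a)

We have $m_t(0)\le0\le m_t(1)$. So $|m_t|\le|\hat m_t-m_t|$ in every boundary slot. Under Algorithm 1 this also holds in interior slots, where $\hat m_t=0$. By (8) and Lemma 3,
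$$\mathcal M\le\mathcal E,\qquad S\le4s^2\mathcal M+4\mathcal F\lesssim L+s^2\mathcal M.\tag{13}$$

Take $\eta=(\bar k/k_*^3)^{1/2}\le1$. Then $\min\{k,1/\eta\}=\bar k$, $\bar k\eta=(\bar k/k_*)^{3/2}$ and $T\eta^2/s^2=\bar kL$. Apply Lemma 1 to the expert $(f,0)$, with $f$ from Lemma 2. This gives
$$\mathcal E\le\frac{T\eta^2}{s^2}+O(\ell(f))\lesssim\bar k\log\frac{\kappa k_*}{\bar k}.$$
Together with (13), this proves (a). All experts used here were chosen independently of the targets, so the targets may be adaptive. ∎

### C. Proof of Theorem 3(b)

Set $\chi_t=0$ in boundary slots, and let $\mathcal B=\mathbb E\sum_t\chi_t$. Write $\mathbb E_t$ for expectation over the choice between $a$ and $b$. No counter ever exceeds $401$.

In an interior slot, $\mathbb E_t\hat m_t^2=2\chi_t$. In a boundary slot, $|m_t|\le|\hat m_t-m_t|$. Hence
$$\mathcal M\le2\mathcal E+4\mathcal B.\tag{14}$$

*Step 1: the counters bound the forecast error.* Let $Q$ be the number of bisections, so that $400\,\mathbb EQ\le\mathcal B$. Let $f$ interpolate $\tilde h$ at the endpoints of the final partition.

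Although $f$ is random, every posted price is such an endpoint. Thus $f(z_t)=\tilde h(z_t)$, and Lemma 1 applies to $(f,0)$. By (11), $\ell(f)\le3Q+2|\mathcal I_{s^2}|+8$. By (9) and (12), the squared error of this expert in slot $t$ is at most $(m_t^2+\rho(D_t)^2/s^2)/128$. Since $48\log8<100$, Lemmas 1 and 4(ii) give
$$\mathcal E\le\frac{\mathcal M}{128}+\frac{\mathcal B}{4}+O(\Gamma/s^2).\tag{15}$$

*Step 2: the forecast error bounds most counters.* Let $\mathcal C=\mathcal C_{s^2L}$. Call a dyadic price interval $J$ *essential* if some $c\in\mathcal C\cap h(J)$ has $\rho(c)<|h(J)|$. Let $n_{\rm ess}$ be the number of essential intervals.

Suppose slot $t$ uses a cell $[a,b]$ that is not essential, and let $c\in\mathcal C$ be nearest to $D_t$. Then $h(a)\ge c-\rho(c)$ or $h(b)<c$. By Lemma 4(iii) and $\rho\le\bar\rho$,
$$r_t(a)\ge-9\bar\rho(D_t)\qquad\text{or}\qquad r_t(b)\le9\bar\rho(D_t).$$
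In the first case $m_t(a)\ge-9\bar\rho(D_t)/s$. Since $\hat m_t(a)<0$, this gives
$$|\hat m_t(a)|\le|\hat m_t(a)-m_t(a)|+9\bar\rho(D_t)/s.$$
Squaring and multiplying by $q_a$ yields
$$\chi_t\le2\,\mathbb E_t(\hat m_t-m_t)^2+162\,\bar\rho(D_t)^2/s^2.$$
The second case gives the same bound, using $b$ and $q_b$. Summing over all slots,
$$\mathcal B\le2\mathcal E+162K/s^2+401\,n_{\rm ess}.\tag{16}$$

*Step 3: counting essential intervals.* Let $Z=h^{-1}(\mathcal C)$. If $Z$ is empty, then $n_{\rm ess}=0$. Otherwise, for $z\in[0,1]$ let $\zeta$ be a nearest point of $Z$, and put
$$\delta(z)=|z-\zeta|+\rho(h(\zeta))/\kappa.$$
Suppose $z$ lies in an essential interval $J$ with center $c$. Then $|z-\zeta|\le|J|$ and $|\zeta-h^{-1}(c)|\le2|J|$. So $\rho(h(\zeta))\le\rho(c)+2\kappa|J|\le3\kappa|J|$, and therefore $\delta(z)\le4|J|$.

Almost every $z$ lies in exactly one dyadic interval of each length. Hence
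$$n_{\rm ess}=\int_0^1\sum_{\text{essential }J\ni z}\frac1{|J|}\,dz\le8\int_0^1\frac{dz}{\delta(z)}.$$
Cut $[0,1]$ at the points of $Z$ and at the midpoints between neighboring points. This produces at most $2|\mathcal C|$ intervals $G$, each with its nearest point $\zeta$ at one end. Put $c=h(\zeta)$. Using $|G|\le\kappa|h(G)|$ and $\rho(v)\le\rho(c)+|v-c|$,
$$\int_G\frac{dz}{\delta(z)}=\log\Big(1+\frac{\kappa|G|}{\rho(c)}\Big)\le2L+\log\Big(1+\frac{|h(G)|}{\rho(c)}\Big)\le2L+\int_{h(G)}\frac{dv}{\rho(v)}.$$
The intervals $h(G)$ do not overlap, and $s^2L|\mathcal C|\le25K$ by Lemma 4(iii). Thus $n_{\rm ess}\lesssim(K+\Gamma)/s^2$.

Substituting (14) and then (16) into (15) now gives
$$\mathcal E\le\tfrac1{64}\mathcal E+\tfrac9{32}\mathcal B+O(\Gamma/s^2)\le\tfrac{37}{64}\mathcal E+O\big((\Gamma+K)/s^2\big).$$
Since $\mathcal E$ is finite, $s^2\mathcal E\lesssim\Gamma+K$. By (16) and (14), $s^2\mathcal M\lesssim\Gamma+K$. Lemma 3 then gives $\mathcal F\lesssim\Psi$.

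*Step 4: returning to residuals.* In an interior slot put $\Delta_t=h(b)-h(a)$. We claim that
$$\mathbb E_t[r_t^2\hat m_t^2]=\chi_t\big(r_t(a)^2+r_t(b)^2\big)\le2\chi_t\Delta_t^2+3\,\mathbb E_t[r_t^2(\hat m_t-m_t)^2].\tag{17}$$
If $r_t(a)\le0\le r_t(b)$, the sum of squares is at most $\Delta_t^2$. If $r_t(a)>0$, it is at most $3r_t(a)^2+2\Delta_t^2$. In that case $\hat m_t(a)<0<m_t(a)$, so $\chi_t\le q_a(\hat m_t(a)-m_t(a))^2$, and (17) follows. The case $r_t(b)<0$ is symmetric.

Each cell is charged at most $401$. So on every run,
$$\sum_t\chi_t\Delta_t^2\le401\sum_{J\text{ dyadic}}|h(J)|^2\le401\sum_{j\ge0}\min\{1,\kappa2^{-j}\}\lesssim L.$$
By (8), $r_t^2\le4s^2m_t^2+8r_t^2(\hat m_t-m_t)^2+8r_t^2\hat m_t^2$. In boundary slots the last term can be omitted. Therefore $S\lesssim s^2\mathcal M+\mathcal F+L\lesssim\Psi$. ∎

### D. Proof of Theorem 3(c)

Starting from $[0,1]$, bisect a price interval $J$ as long as $16|h(J)|>\max_{h(J)}\rho$. The number of bisections is
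$$\int_0^1\sum_{\text{bisected }J:\ v\in h(J)}\frac{1}{|h(J)|}\,dv.$$
Each term is at most $16/\rho(v)$. Along a nested chain, $|h(J)|$ at least doubles whenever $|J|$ grows by a factor $2\kappa^2$. So the integrand is $O(L/\rho(v))$ almost everywhere, and there are $O(L\Gamma/s^2)$ bisections.

Let $f$ interpolate $\tilde h$ at the endpoints of the resulting partition. On each cell $J$,
$$|f(z)-h(z)|\le\tfrac18\max_{h(J)}\rho\le\tfrac17\rho(h(z)).$$
Lemma 1, together with (9), (11) and Lemma 4(ii), gives $\mathcal E\le\frac2{49}\mathcal M+O(L\Gamma/s^2)$. Now apply (13). ∎

### E. Proof of the lower bounds in Theorems 1 and 2

Fix the targets and a policy. The policy may know all targets and observe every $\hat x_i^t$.

All functions $h$ constructed below have slopes in $[1/8,\kappa]$, and their ranges contain $[\frac14,\frac34]$. Each is realized by identical users: recover $g$ from (2), extend it linearly, and set $u_i'=(g/N)^{-1}$. By (6), it suffices to bound $S$ from below.

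**Lemma 5.** *Let $V(h,\mathbf z)=\sum_t(h(z_t)-D_t)^2/(2s^2)$. For any prior on such functions $h$,*
$$\mathbb E_hS\ge-s^2\log\sup_{\mathbf z\in[0,1]^T}\mathbb E_he^{-V(h,\mathbf z)}.$$

*Proof.* Let $\mathbb P$ be the joint law of $h$ and the run. Define $\mathbb Q$ in the same way, but with each response replaced by $(Yd_t-p_t)/N+\epsilon_i^t$. Under $\mathbb Q$ the prices are independent of $h$.

Each user's mean response differs by $Hr_t/N$ between the two laws. The chain rule for relative entropy therefore gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=\mathbb E_{\mathbb P}V$. By Jensen's inequality, in the Donsker–Varadhan form,
$$\log\mathbb E_{\mathbb Q}e^{-V}\ge-\mathbb E_{\mathbb P}V-\mathrm{KL}(\mathbb P\|\mathbb Q)=-\mathbb E_hS/s^2.$$
By independence, $\mathbb E_{\mathbb Q}e^{-V}$ is at most the supremum in the statement. ∎

**Lemma 6.**

*(a) Some $h\in\mathcal H_3$ has $S\gtrsim L$.*

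*(b) Let $U_1,\dots,U_n\subset[0,1]$ be nonoverlapping intervals, with $n_j$ targets in the middle half of $U_j$. Some $h\in\mathcal H_{4n+1}$ has*
$$S\gtrsim\sum_j\min\{n_j|U_j|^2,\ s^2L\}.$$

*(c) Let $B_1,\dots,B_n\subset[0,1]$ be disjoint closed intervals or points, listed from left to right or from right to left. Let $\gamma_1=1$, and let $\gamma_j$ be the length of the gap between $B_{j-1}$ and $B_j$. Some $h\in\mathcal H_{2n-1}$ has*
$$S\gtrsim s^2\sum_j\log\big(1+T(B_j)\gamma_j^2/s^2\big).$$

*Proof.* (a) Let $M=\lfloor\kappa\rfloor$. For $i=1,\dots,M$, define
$$h_i(z)=\tfrac18z+\tfrac78\min\{1,(Mz-i+1)_+\}.$$
Call $((i-1)/M,\,i/M)$ its *steep cell*. Outside that cell, $h_i(z)$ equals $z/8$ or $z/8+7/8$, so it is at least $1/8$ away from $[\frac14,\frac34]$.

Fix the noise and the policy's randomness. Until a price hits the steep cell, each slot has only two possible observations. So the prices in the first $n$ slots, up to and including the first hit, lie in a set of fewer than $2^n$ points that does not depend on $i$.

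Take $n=\min\{T,\lfloor\log_2M\rfloor-1\}\gtrsim L$. At least half of the values of $i$ have no hit in these slots. Hence the average of $S$ over $i$ is at least $n/128$.

(b) Let $h$ be the identity outside the $U_j$. On $U_j$, let its graph be that of $h_{i_j}$ scaled to the square $U_j\times U_j$. The indices $i_j$ are independent and uniform.

A target in the middle half of $U_j$ has $|r_t|\ge|U_j|/8$ unless its price lies in the steep cell of $U_j$. For fixed $\mathbf z$, at most one value of $i_j$ puts more than half of these $n_j$ prices in that cell. For all other values, these slots contribute at least $a_j=n_j|U_j|^2/(256s^2)$ to $V$. Thus
$$\mathbb E_he^{-V}\le\prod_j\big(M^{-1}+(1-M^{-1})e^{-a_j}\big).$$
The negative logarithm of each factor is increasing and concave in $a_j$. It vanishes at $0$ and is at least $\frac12\log M$ at $a_j=\log M$. It is therefore at least $\frac12\min\{a_j,\log M\}$. Apply Lemma 5.

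(c) By reflection, we may assume the order is left to right. Let $\psi_1=1$. For $j\ge2$, let $\psi_j(v)$ be the length of the part of the gap between $B_{j-1}$ and $B_j$ that lies left of $v$. With $\omega_j$ independent and uniform on $[-1,1]$, put
$$\phi(v)=\tfrac32v-\tfrac14+\tfrac1{16}\sum_j\omega_j\psi_j(v).$$
The random term has magnitude at most $1/8$. So $\phi(0)\le0\le\phi(\frac14)$ and $\phi(\frac34)\le1\le\phi(1)$. The slopes of $\phi$ lie in $[1,2]$. Let $h$ be the restriction of $\phi^{-1}$ to $[0,1]$. Then $h\in\mathcal H_{2n-1}$ and $|r_t|\ge|z_t-\phi(D_t)|/2$.

On $B_j$, $\phi(v)$ equals $\gamma_j\omega_j/16$ plus a function of $v,\omega_1,\dots,\omega_{j-1}$. For fixed $\mathbf z$, the targets in $B_j$ therefore contribute at least $a_j(\omega_j-\mu_j)^2$ to $V$. Here $a_j=T(B_j)\gamma_j^2/(2048s^2)$, and $\mu_j$ depends only on the earlier $\omega$'s. Integrating $\omega_n,\dots,\omega_1$ in turn gives
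$$\mathbb E_he^{-V}\le\prod_j\int_0^1e^{-a_j\omega^2}d\omega.$$
The ratio of $-\log\int_0^1e^{-a\omega^2}d\omega$ to $\log(1+a)$ is positive and continuous on $(0,\infty)$, with limits $1/3$ and $1/2$ at the two ends. It is thus bounded below by a positive constant. Apply Lemma 5, and use $\log(1+a/2048)\ge\log(1+a)/2048$. ∎

**Lower bound in Theorem 2.** It suffices to obtain each of $L$, $\Gamma$ and $K$ separately. Lemma 6(a) gives $L$.

For $\Gamma$, list $\mathcal C_{s^2}$ as $c_1<\dots<c_n$. Put $\rho_j=\rho(c_j)$ and $B_j=[c_j-\rho_j,c_j+\rho_j]\cap[0,1]$. Then $T(B_j)\ge s^2/\rho_j^2$. By Lemma 4, $\gamma_1\ge\rho_1$, and $\gamma_j\ge(c_j-c_{j-1})/2\ge\rho_j$ for $j\ge2$. Lemma 6(c) gives
$$S\gtrsim s^2\sum_j\log(1+\gamma_j/\rho_j).$$
Consider the points $v\le c_j$ whose nearest center is $c_j$. They lie within $\gamma_j$ of $c_j$ and satisfy $9\rho(v)\ge\rho_j+|v-c_j|$. So they contribute at most $9\log(1+\gamma_j/\rho_j)$ to $\int dv/\rho$. The right-to-left order handles the points $v\ge c_j$ in the same way. One of the two orders thus gives $S\gtrsim\Gamma$.

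For $K$, take the cells $I\in\mathcal I_{s^2L}$ that contain a target, and double each about its midpoint. Since $|I|\le1/16$, the doubled cells lie in $[0,1]$. If $v$ lies in the double of $I$, then $15|I|\le\bar\rho(v)\le35|I|$. So $I$ has length at least $\bar\rho(v)/35$ and lies within $\bar\rho(v)/10$ of $v$. Hence at most seven doubled cells contain any point.

Greedy coloring from left to right splits the doubled cells into seven families of disjoint intervals. One family carries at least a seventh of $\sum_IT(I)|I|^2\gtrsim K$. Since $T(I)|I|^2\le s^2L$, Lemma 6(b) applied to that family gives $S\gtrsim K$. ∎

**Lower bound in Theorem 1.** Lemma 6(a) gives the term $L$. If $k_*>T$, the other term of $\Phi_k$ is at most $s^2k_*L=T/k_*^2\le1$, and we are done.

Otherwise let $n=\max\{1,\lfloor\bar k/5\rfloor\}$, so that $n\asymp\bar k$ and $n\le T$. Divide $[\frac14,\frac34]$ into $n$ equal intervals $U_j$. Place $n_j\ge T/(2n)$ targets at the midpoint of each. Then
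$$n_j|U_j|^2\ge\frac{T}{8n^3}\ge\frac{s^2L}{8}\Big(\frac{k_*}{\bar k}\Big)^3.$$
Since $2n-1\le k$, Lemma 6(c) applied to the midpoints gives $S\gtrsim s^2\bar k\log(k_*/\bar k)$. If $\bar k\ge5$, then $4n+1\le k$, and Lemma 6(b) gives $S\gtrsim s^2\bar kL$. If $\bar k<5$, then $s^2\bar kL\le5L$, which is already covered. The largest of these bounds is $\gtrsim\Phi_k$. ∎

Finally, apply Lemma 6(c) with $n=1$ and $B_1=[\frac14,\frac34]$. On every target sequence, some affine $h$ has $S\gtrsim s^2\log(1+T/s^2)$. This is the bound stated after Theorem 1 for $k=1,2$.
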